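# Belady's Limit: The Communication Cost of Huge Embedding Model Training with Bounded Worker Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker that trains a huge embedding model can hold only a small part of it, so systems such as HET cache hot rows and fetch the others from a server. Yet training does not oblige a worker to fetch any row, and its memory could hold codes, sketches or buffered samples instead. We determine what the best use of that memory achieves, for the linear embedding model with Gaussian features, wide rows and high precision. On every access trace, the least traffic needed to refine a checkpoint with full statistical efficiency equals the size of a row times Belady's optimal number of cache misses, up to a vanishing fraction of the uncached traffic. The same holds from scratch on long i.i.d. traces. The lower bound covers all interactive protocols and loses no constant factor in memory or traffic. At lower accuracy, a row cache that skips samples matches any protocol with preset message lengths, using four times its resources. Exact optimality needs lookahead: without it, a coded protocol can save polynomially more traffic than every eviction policy.

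## 1 Introduction

An embedding model keeps a vector for each value of a categorical feature, and each training sample looks up a few of these vectors. The table is too large for a worker, so it lives on a parameter server and its rows cross the network. HET [1] showed that a small cache at each worker removes up to 88% of this communication. Bagpipe [2] observed that the keys of future samples are available in offline training, and used them to manage the cache.

These systems leave open how much of the remaining traffic is necessary. Paging theory [3, 4] compares a cache only with other caches, while a training protocol has many more options. It can store parities or low-precision copies of rows, upload features instead of downloading rows, or postpone a sample until its rows arrive. It need not compute any gradient. Its only obligation is to produce an accurate table at the end.

In this paper, we show that these options give no first-order advantage once the keys are known. Let a row have $D$ coordinates of $w$ bits, and let each worker have $CDw$ bits of memory. Let $\mathrm{Miss}(C)$ be the least number of misses of caches with $C$ rows, on a trace with $L$ lookups. For the model of Section 2,

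$$
\text{least traffic of efficient training}=Dw\,\big(\mathrm{Miss}(C)\pm o(L)\big).
$$

The error per lookup vanishes as the width and the precision grow. It does not depend on the trace, the cache size, or the numbers of rows and workers.

Our key idea is to find a cache inside an arbitrary protocol. For each time interval we define a random set of **resident rows**. Each resident row consumes about $Dw$ bits of memory or traffic. A sample that touches a non-resident row contributes almost nothing to the final table.

Our contributions are as follows. First, we prove the **communication limit** above, and show that each row transfer saved below it costs at least one effective sample (Theorem 1). Second, we give a **simulation** of protocols by row caches at every accuracy level (Theorem 2). Finally, we show that **coding beats caching** when future keys are hidden (Theorem 3).

## 2 Preliminary

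### 2.1 Embedding Models

The unknown table has $m$ independent rows $\theta_k\sim\mathcal N(0,I_D)$. Training has $T$ steps. Step $t$ belongs to one of $N$ workers and has a key set $S_t\subseteq[m]$ with $|S_t|\le B$. The owners and key sets form the *trace*, which is arbitrary. Steps with $S_t=\emptyset$ are allowed and give extra chances to communicate. At step $t$, the owner receives features $a_{t,k}\sim\mathcal N(0,I_D)$ for $k\in S_t$ and the label

$$
y_t=\sum_{k\in S_t}\langle a_{t,k},\theta_k\rangle+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,1).
$$

All rows, features and noises are independent. We take $\sigma=2^{-w}$ for an integer $w$, so a row stored to the noise level takes about $Dw$ bits. Row $k$ is looked up $n_k\ge1$ times, and $L=\sum_k n_k$.

The server may start from a *checkpoint* $x^0$, which equals $\theta$ plus independent $\mathcal N(0,\sigma^2/n_0)$ noise in each coordinate. The case $n_0=0$ is training from scratch.

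Logarithms are base 2, $Z^+=\max(Z,0)$, and implied constants are absolute. Our error parameter is

$$
\eta=\frac1{\sqrt D}+\frac{\log(BDw)}{w}.
$$

We assume $\eta\le1$, so $D\ge2$ and $w\ge\log(BD)$.

### 2.2 Distributed Training

**Protocols.** Each worker sees its samples once, in order. Between its steps it keeps an arbitrary $M$-bit state, initially constant. During a step it has unlimited computation and interacts with the server. The bits exchanged so far in that step determine who speaks next and when the exchange ends. The server has unlimited memory and computation, and outputs $\hat\theta$. The trace, the clock and shared randomness are free to all parties. The *traffic* $Q$ is the expected number of bits sent or received by workers. Messages between workers are routed through the server.

**Accuracy.** The *effective sample count* of row $k$ is

$$
\nu_k=\frac{D\sigma^2}{\mathbb E\|\hat\theta_k-\theta_k\|^2}-n_0-\sigma^2 .
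$$

The subtracted terms are the contributions of the checkpoint and the prior. We always have $\nu_k\le n_k$ (Lemma 3). Training is efficient when $\nu_k=(1-o(1))n_k$ for all $k$.

### 2.3 Problems and Opportunities

**Data movement.** Bounds for paging [3, 4] and I/O complexity [5] treat stored values as indivisible. Communication–space tradeoffs [6] and coded caching [7] allow arbitrary encodings, but require specified values to be output or delivered. Training has no such requirement.

**Statistical limits.** Lower bounds for distributed estimation [8, 9, 10] let each machine keep all its data, so they do not measure the cost of revisiting a row. Memory lower bounds for learning [11, 12, 13, 14] concern a learner with no server to consult. We know of no earlier lower bound for general training protocols that reflects the order of accesses.

**Available tools.** We cut time into segments as Hong and Kung do [5]. We bound accuracy through the Fisher information of a transcript, following [10] and the van Trees inequality [15]. Our conditioning pattern comes from [16]. Our Fourier estimate is a real-valued form of Lindsey's lemma [17]; see [18] for another Fourier bound on real inner products. Resident rows resemble the fixed blocks of lifting theorems [19]. The new difficulties are that labels correlate the worker's input with the table, and that no constant factor may be lost.

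## 3 Row-Cache Design

This section gives the cache protocol that attains the limit.

### 3.1 Cache Management

A row cache starts empty. At step $t$ it fetches the rows of $S_t$ that it lacks, and then keeps at most $C$ of the rows at hand. Each fetch is a *miss*. Let $\mathrm{Miss}(C)$ be the least total number of misses over all workers, which is the offline optimum of Belady [3].

A *gap* lies between two consecutive steps of one worker. Cutting at a set $J$ of gaps divides the steps of each worker into *segments*. For a segment $I$, let $K(I)=\bigcup_{t\in I}S_t$. Let $n_{I,k}$ count its lookups of row $k$, and put $L_I=\sum_k n_{I,k}$. The interval view of offline paging (e.g., [20]) gives a formula for the optimum.

**Lemma 1.** $\mathrm{Miss}(C)=\max_J\big\{\sum_I|K(I)|-C|J|\big\}$.

*Proof.* Call two consecutive lookups of a row by one worker a reuse. A set of reuses can all be hits exactly when no gap is spanned by more than $C$ of them. This packing problem has an interval constraint matrix, which is totally unimodular. By linear programming duality, the largest number of hits is the minimum over $J$ of $C|J|$ plus the number of reuses spanning no gap of $J$. The latter number is $L-\sum_I|K(I)|$. ∎

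### 3.2 Read/write Protocols

Algorithm 1 trains on a set $U$ of retained steps. This set may be random, but is independent of $\theta$, $x^0$ and the samples. Let $n_k(U)$ count the retained lookups of row $k$, and put $\bar n_k=\mathbb E\,n_k(U)$.

**Algorithm 1: Row-cache training.**

1. **Initialize.** The server clips each coordinate of $x^0$ to $[-3\sqrt w,3\sqrt w]$ and rounds it to a multiple of $\sigma/(BD)$. The resulting table $\bar x$ has $w+O(\log(BDw))$ bits per coordinate.
2. **Read.** At a step $t\in U$, the worker obtains $\bar x_k$ for each $k\in S_t$. The top $w$ bits of each coordinate go through the row cache. The other bits are downloaded at every lookup.
3. **Write.** The worker computes $r_t=y_t-\sum_{k\in S_t}\langle a_{t,k},\bar x_k\rangle$. It uploads independent unbiased random roundings $\hat r_t$ and $\hat a_{t,k}$, with mesh sizes $\sigma D^{-1/4}$ and $D^{-1/4}$.
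4. **Output.** With $\tilde\theta_{t,k}=\bar x_k+\hat r_t\hat a_{t,k}$, the server returns
$$
\hat\theta_k=x^0_k+\frac1{n_0+\bar n_k}\sum_{t\in U:\,k\in S_t}(\tilde\theta_{t,k}-x_k^0).
$$

### 3.3 Accuracy Guarantee

**Lemma 2.** Let $n_0\ge BD^{3/2}$. With caches of $C$ rows, Algorithm 1 uses $M=CDw$ bits and satisfies

$$
\frac{Q}{Dw}\le\mathbb E[\text{misses}]+O(\eta L),\qquad
\nu_k\ge\bar n_k-\frac{\operatorname{Var}n_k(U)}{n_0}-O\Big(\frac{n_k}{\sqrt D}\Big).
$$

*Proof.* Let $e=\max_k\mathbb E\|\theta_k-\bar x_k\|^2$. Clipping is 1-Lipschitz, and it moves a standard Gaussian by at most $\exp(-9w/2)\le(\sigma/(BD))^2$ in mean square. Hence

$$
e\le3\max_k\mathbb E\|\theta_k-x^0_k\|^2+\frac{6\sigma^2}{B^2D}=O\Big(\frac{\sigma^2}{B\sqrt D}\Big).\tag{1}
$$

Given $(\theta,x^0,U)$, the vectors $\tilde\theta_{t,k}$ are independent over $t$ and have mean $\theta_k$. Moreover,

$$
\mathbb E\|\tilde\theta_{t,k}-\theta_k\|^2
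\le\mathbb E\Big[(\|a_{t,k}\|^2+\sqrt D)\Big(r_t^2+\frac{\sigma^2}{\sqrt D}\Big)\Big]
\le D\sigma^2\big(1+O(D^{-1/2})\big)+O(BDe).\tag{2}
$$

Therefore $\mathbb E\|\hat\theta_k-\theta_k\|^2\le D\sigma^2(n_0+\bar n_k+s)/(n_0+\bar n_k)^2$, where $s=\operatorname{Var}n_k(U)/n_0+O(\bar n_k/\sqrt D)$. The inequality $x^2/(x+s)\ge x-s$ gives the bound on $\nu_k$.

Each uploaded number is its mesh size times an integer with second moment $O(\sqrt D)$. A self-delimiting code sends it in $O(\log D)$ expected bits. Apart from misses, a lookup thus costs $O(D\log(BDw))$ bits. ∎

## 4 Lower Bound Analysis

Fix an arbitrary protocol with finite traffic and a set $J$ of cuts. We condition on all of the protocol's randomness and average over it at the end. This is valid because, by convexity, $\nu_k$ is at most the average of its conditional values.

We split the label noise as $\sigma^2=\tau^2+\sigma^4$. In this section labels have noise $\tau\xi_t$, and the worker adds private $\mathcal N(0,\sigma^4)$ noise to each label before using it. The protocol behaves as before, and $\sigma^2/\tau^2=1+O(D^{-2})$.

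We write $i(Y;Y'\mid Z)$ for the information density. Its mean is the mutual information $\mathrm I(Y;Y'\mid Z)$, and it obeys the same chain rule. Call $Z$ a *log-ratio* if $\mathbb E\,2^Z\le1$. Jensen's inequality then gives

$$
\mathbb EZ\le0,\qquad \mathbb EZ^+\le\mathbb E\log(1+2^Z)\le1.\tag{3}
$$

The negative of an information density is a log-ratio.

### 4.1 Segment Accounting

For a segment $I$, let $X=(a,y)$ be its samples. Its *record* is $\Gamma=(s_0,\Pi,s_1)$, where $s_0,s_1$ are the worker's states before and after $I$, and $\Pi$ is its transcript during $I$. We take each worker's final state to be constant. As in any two-party protocol,

$$
\Pr(\Gamma\mid X,\theta)=W(X,\Gamma)\,V(\theta,\Gamma).\tag{4}
$$

Here $W$ is the probability that the worker, started in $s_0$ and given the server's bits of $\Pi$, sends its bits of $\Pi$ and ends in $s_1$. The factor $V$ is the probability, given $\theta$, that the starting state is $s_0$ and the server answers the worker's bits as in $\Pi$. It does not involve $X$, because all other inputs are independent of $X$ given $\theta$.

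Define

$$
G_{I,k}=\sum_{t\in I:\,k\in S_t}\xi_ta_{t,k},\qquad
\varphi_{I,k}=\mathbb E[G_{I,k}\mid\Gamma,\theta],\qquad
\iota_I=i(X;\Gamma\mid\theta)+i(\theta;\Gamma\mid X).
$$

Note that $\mathbb E\|\varphi_{I,k}\|^2\le\mathbb E\|G_{I,k}\|^2=Dn_{I,k}$. The next two lemmas also hold without the noise split, with $\tau=\sigma$ and any $\sigma>0$.

**Lemma 3.** $\nu_k\le\dfrac{\sigma^2}{\tau^2D}\sum_I\mathbb E\|\varphi_{I,k}\|^2$.

*Proof.* Condition on $\theta$, $x^0$ and all the records. The likelihood of the records depends on the samples only through the product of the factors $W$. So the samples of different segments are conditionally independent, and the conditional law of each segment depends only on $\theta$ and its own record. Thus $\sum_IG_{I,k}$ has conditional mean $\varphi=\sum_I\varphi_{I,k}$. For $I\ne I'$ we also get $\mathbb E\langle\varphi_{I,k},\varphi_{I',k}\rangle=\mathbb E\langle G_{I,k},G_{I',k}\rangle=0$.

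The gradient in $\theta_k$ of the natural logarithm of the joint density of $\theta$, $x^0$ and the samples is $\tau^{-1}\sum_IG_{I,k}+\zeta$, where $\zeta=n_0\sigma^{-2}(x_k^0-\theta_k)-\theta_k$. Integration by parts, followed by the conditioning above, gives

$$
D=\mathbb E\langle\hat\theta_k-\theta_k,\ \varphi/\tau+\zeta\rangle .
$$

We have $\mathbb E[\varphi\mid\theta,x^0]=0$ and $\mathbb E\|\zeta\|^2=D(n_0/\sigma^2+1)$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 4.** $\sum_I\mathbb E\iota_I\le Q+M|J|$. Each segment also satisfies $\mathbb E(\iota_I-|\Pi|-2M)^+\le4$.

*Proof.* Write $\Pr(\Gamma\mid\theta)=\bar WV$ and $\Pr(\Gamma\mid X)=W\bar V$, so that $\iota_I=\log(W/\bar W)+\log(V/\bar V)$. Let $\Pi$ contain $q_\uparrow$ worker bits and $q_\downarrow$ server bits, and put

$$
Z_1=\log\frac{2^{-q_\uparrow}\Pr(s_1\mid\theta)}{\bar W},\qquad
Z_2=\log\frac{2^{-q_\downarrow}\Pr(s_0)}{\bar V}.
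$$

Both are log-ratios. Indeed, $V2^{-q_\uparrow}\Pr(s_1\mid\theta)$ is the probability of $\Gamma$ when the worker sends fair coin flips and $s_1$ is drawn afresh, so its sum over $\Gamma$ is at most 1. The same holds for $W2^{-q_\downarrow}\Pr(s_0)$ with a coin-flipping server. Since $W\le1$ and $V\le\Pr(s_0\mid\theta)$,

$$
\iota_I\le|\Pi|+\log\frac{\Pr(s_0\mid\theta)}{\Pr(s_0)}-\log\Pr(s_1\mid\theta)+Z_1+Z_2 .
$$

Hence $\mathbb E\iota_I\le\mathbb E|\Pi|+\mathrm I(s_0;\theta)+H(s_1\mid\theta)$. In the sum over segments, the state $s$ at each cut contributes $\mathrm I(s;\theta)+H(s\mid\theta)=H(s)\le M$. The second claim follows from (3), since $-\log\Pr(s_0)-M$ and $-\log\Pr(s_1\mid\theta)-M$ are log-ratios. ∎

A state can describe rows for future use or hold postponed samples. Lemma 4 charges both uses to the same $M$ bits.

### 4.2 Resident Rows

Fix a segment $I$, and number the rows so that those outside $K(I)$ come first. Fix $k\in K(I)$ and put $n=n_{I,k}$. Let $a_k$ be the $n\times D$ matrix of its features in $I$. For $t\in I$, define

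$$
z_t=y_t-\sum_{l\in S_t,\,l>k}\langle a_{t,l},\theta_l\rangle,\qquad
c_t=\sum_{l\in S_t,\,l<k}\langle a_{t,l},\theta_l\rangle .
$$

A prime restricts a vector to the $n$ steps that touch $k$, and a double prime restricts it to the other steps. Thus $r:=z'-c'-a_k\theta_k=\tau\xi'$ and $z''-c''=\tau\xi''$. We divide the variables into three groups:

$$
\omega=(\Gamma,a_{<k},\theta_{>k},z),\qquad u=a_{\ge k},\qquad v=\theta_{\le k}.
$$

The pair $(\omega,u)$ is equivalent to $(\Gamma,X,\theta_{>k})$. The pair $(\omega,v)$ is equivalent to $(\Gamma,z',\mathcal F)$, where $\mathcal F=(\theta,a_{<k},\xi'')$.

Let $\gamma$ denote standard Gaussian measure in any dimension, and let $p$ be the density of $\mathcal N(0,\tau^2I_n)$. The factor $W$ is a function of $(\omega,u)$. The factor $V$ and the density of $z''-c''$ are functions of $(\omega,v)$. By (4), the joint law therefore has the form

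$$
P=p(r)\,\Lambda,\qquad
\Lambda=\mu(d\omega)\,f_1(u\mid\omega)\gamma(du)\,f_2(v\mid\omega)\gamma(dv),
$$

where $f_1,f_2$ are probability densities with respect to $\gamma$, and $\mu$ absorbs the normalizing constants. Summing (4) over $\Gamma$ and then integrating over $z'$ shows that every $h\ge0$ on $\mathbb R^n$ satisfies

$$
\int h(r)\,d\Lambda=\int h(z')\,d\Lambda=\int_{\mathbb R^n}h .\tag{5}
$$

Let $p_0$ be the density of $\mathcal N(0,2BD\,I_n)$. By (5), $P_0=p_0(z')\Lambda$ is a probability measure. Under $P_0$, the groups $u$ and $v$ are independent given $\omega$. Define

$$
\alpha_k=\log\!\int\! f_1\,\gamma(da_{>k}),\qquad
\beta_k=\log\!\int\! f_2\,\gamma(d\theta_{<k}),\qquad
\kappa_k=\log\frac{\tau^{-n}}{p_0(z')} .
$$

The first two measure what $\omega$ reveals about the features $a_k$ and the row $\theta_k$. The third pays for the labels. It satisfies $dP/dP_0\le2^{\kappa_k}$, $\kappa_k\ge nw$ and $\mathbb E\kappa_k=O(nw)$. All expectations are under $P$.

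**Definition 1 (Resident row).** Fix $0<\delta\le1/(2Dw)$ and put $b=D(w-7\log(1/\delta))$. The resident set of $I$ is

$$
R_I=\{k\in K(I):\ \lceil\alpha_k^+\rceil+\beta_k^++2\kappa_k>b\}.
$$

The event $k\in R_I$ is determined by $(\Gamma,X,\theta_{\ge k})$. It always holds if $n_{I,k}\ge D$.

**Lemma 5.** $b\,\mathbb E|R_I|\le\mathbb E\iota_I+O(wL_I)$, and $\mathbb E\big(b|R_I|-|\Pi|-2M\big)^+=O(wL_I)$.

*Proof.* Both claims are trivial if $L_I=0$. For a fixed $k\in K(I)$, write $Y\lesssim Y'$ if $\mathbb E(Y-Y')^+=O(nw)$.

For a collection $Y$ of variables containing $\omega$, let $\ell(Y)$ be the logarithm of the density of its $P$-law with respect to its $P_0$-law. Then $\ell(Y)\le\kappa_k$, and $-\ell(Y)$ is a log-ratio. Under $P_0$, the density of $a_k$ given $(\omega,v)$ is $2^{\alpha_k}$. Hence

$$
\alpha_k=i(a_k;\omega,v)+\ell(\omega,v)-\ell(a_k,\omega,v)\lesssim i(a_k;\omega,v).
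$$

In the same way, $\beta_k\lesssim i(\theta_k;\omega,u)=i(\theta_k;\Gamma,X\mid\theta_{>k})$.

The matrix $a_k$ is independent of $\mathcal F$. Given $\mathcal F$, the pairs $(a_k,z')$ and $(a_k,\xi')$ determine each other. The chain rule gives

$$
i(a_k;\omega,v)=i(a_k;\Gamma\mid\xi',\mathcal F)+i(a_k;z'\mid\mathcal F)+i(\xi';\Gamma\mid\mathcal F)-i(z';\Gamma\mid\mathcal F).
$$

The second term on the right has mean at most $\frac n2\log(1+D/\tau^2)=O(nw)$. The third has mean at most $\mathrm I(\xi';\Gamma\mid\mathcal F,a)\le\frac n2\log(1+\tau^2/\sigma^4)=nw$, because of the worker's added noise. By (3), we conclude that

$$
\lceil\alpha_k^+\rceil+\beta_k^++2\kappa_k\lesssim i(a_k;\Gamma\mid\theta,\xi,a_{<k})+i(\theta_k;\Gamma,X\mid\theta_{>k}).
$$

Summed over $k\in K(I)$, the right side telescopes to

$$
\iota_I+i(\theta;X)-i(\xi;\Gamma\mid\theta)-i(\theta_{[m]\setminus K(I)};\Gamma,X\mid\theta_{K(I)}).
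$$

Each sample with $S_t\neq\emptyset$ contributes at most $\frac12\log(1+BD/\tau^2)$ to $\mathrm I(\theta;X)$, so $\mathrm I(\theta;X)=O(wL_I)$. Using (3) again gives $\mathbb E(b|R_I|-\iota_I)^+=O(wL_I)$. This proves the first claim, and Lemma 4 gives the second. ∎

### 4.3 Samples with a Non-resident Row

We next show that if $k$ is not resident, the record says almost nothing about the noise of the samples that touch $k$.

**Lemma 6.** Let $F_1$ be a function of $(\omega,u)$ and $F_2$ a function of $(\omega,v)$. Let $\psi(\xi')$ be $\xi_t$ or $\xi_t\xi_s-\mathbf 1\{t=s\}$, where steps $t$ and $s$ touch $k$. Then

$$
\big|\mathbb E[\mathbf 1\{k\notin R_I\}F_1F_2\psi]\big|=O(\delta)\,\|F_1\|_{L^8(P)}\|F_2\|_{L^8(P)} .
$$

*Proof.* We may assume $b\ge0$, since otherwise every row is resident. First suppose $|F_1|,|F_2|\le1$. The expectation equals $\int\mathbf 1\{k\notin R_I\}F_1F_2\,g(r)\,d\Lambda$, where $g(r)=\psi(r/\tau)p(r)$. We have $g=-\tau\,\partial g_0/\partial r_t$, where $g_0$ is $p$ or $(r_s/\tau)p$. In both cases $\|g_0\|_1\le1$.

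Fix a Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform has values in $[0,1]$ and equals 1 on $[-1,1]$. Put $\lambda_0=\delta^32^w$. Let $g_{\rm lo}$ be the convolution of $g$ with $\lambda_0\chi(\lambda_0\,\cdot)$ in coordinate $t$.

*Low frequencies.* Moving the derivative onto $\chi$ gives $\|g_{\rm lo}\|_1\le\tau\lambda_0\|\chi'\|_1=O(\delta^3)$. By (5), this part contributes $O(\delta^3)$.

*High frequencies.* The modulus of the Fourier transform of $g$ is $e^{-\tau^2|\lambda|^2/2}$ times $|\tau\lambda_t|$ or $|\tau^2\lambda_t\lambda_s|$. Fourier inversion gives

$$
(g-g_{\rm lo})(r)=\int_{|\lambda_t|\ge\lambda_0}e^{\mathrm i\lambda^\top r}\rho(\lambda)\,d\lambda,\qquad\int|\rho|\le\tau^{-n}.
$$

For any $h_1,h_2\in L^2(\gamma)$,

$$
\Big|\iint h_1(a_k)h_2(\theta_k)e^{-\mathrm i\lambda^\top a_k\theta_k}\,d\gamma\,d\gamma\Big|
\le|\lambda|^{-D/2}\|h_1\|_{L^2(\gamma)}\|h_2\|_{L^2(\gamma)}.\tag{6}
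$$

To see this, replace $h_1$ by its conditional mean given the standard Gaussian vector $a_k^\top\lambda/|\lambda|$. By Plancherel's theorem, the kernel $e^{-\mathrm i|\lambda|\langle x,\theta_k\rangle}$ has operator norm $(2\pi/|\lambda|)^{D/2}$ on $L^2(\mathbb R^D)$. The Gaussian density is at most $(2\pi)^{-D/2}$, and (6) follows.

Fix $\omega$ and $\lambda$. The event $k\notin R_I$ is the disjoint union, over integers $0\le j\le b$, of the rectangles

$$
\{\lceil\alpha_k^+\rceil=j\}\times\{\beta_k^+\le b-2\kappa_k-j\}.
$$

On each rectangle, integrate $f_1F_1$ over $a_{>k}$, and integrate $f_2F_2e^{\mathrm i\lambda^\top(z'-c')}$ over $\theta_{<k}$. The resulting functions satisfy $|h_1|\le2^{\alpha_k}\mathbf 1\{\alpha_k\le j\}$ and $|h_2|\le2^{\beta_k}\mathbf 1\{\beta_k\le b-2\kappa_k-j\}$. Since $2^{\alpha_k}$ and $2^{\beta_k}$ are probability densities, the squared norms are at most $2^j$ and $2^{b-2\kappa_k-j}$. By (6), the high frequencies contribute at most

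$$
(b+1)\,2^{b/2}\lambda_0^{-D/2}\int2^{-\kappa_k}\tau^{-n}\,d\mu
=(b+1)\,\delta^{2D}\int p_0(z')\,d\mu\le\delta^3 .
$$

*Unbounded functions.* Scale both $L^8$ norms to 1, and replace each function by zero where its modulus exceeds $1/\delta$. The truncated functions contribute $O(\delta^3)/\delta^2$. Each discarded part has $L^4$ norm at most $\delta$, and contributes $O(\delta)$ by Hölder's inequality. ∎

**Lemma 7.** For every row $l$, with $n=n_{I,l}$,

$$
\frac1D\,\mathbb E\|\varphi_{I,l}\|^2\le\mathbb E\,\#\{t\in I:\ l\in S_t\subseteq R_I\}+O\Big(\frac n{\sqrt D}+Bn^2\delta\Big).
$$

*Proof.* For $S\subseteq K(I)$, split according to the largest non-resident row:

$$
\mathbf 1\{S\not\subseteq R_I\}=\sum_{k\in S}\mathbf 1\{k\notin R_I\}\,\mathbf 1\{k'\in R_I\text{ for all }k'\in S\text{ with }k'>k\}.\tag{7}
$$

The last indicator is determined by $(\Gamma,X,\theta_{>k})$. It can therefore be included in $F_1$ when Lemma 6 is applied to row $k$.

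Below, $t$ and $s$ range over the steps of $I$ that touch $l$. Put $e_t=\mathbf 1\{S_t\subseteq R_I\}$, $G^*=\sum_te_t\xi_ta_{t,l}$ and $\varphi=\varphi_{I,l}$. Each coordinate of $\varphi$ is a function of $(\Gamma,\theta)$ with $L^8$ norm $O(n)$. Apply (7) to each $S_t$ and Lemma 6 to each coordinate, with the coordinate of $a_{t,l}$ in $F_1$ and that of $\varphi$ as $F_2$. This gives $\mathbb E\langle\varphi,G_{I,l}-G^*\rangle=O(DBn^2\delta)$. Hence

$$
\mathbb E\|\varphi\|^2=2\,\mathbb E\langle\varphi,G_{I,l}\rangle-\mathbb E\|\varphi\|^2\le\mathbb E\|G^*\|^2+O(DBn^2\delta).
$$

Let $\psi_{ts}=\xi_t\xi_s-\mathbf 1\{t=s\}$. Since $\mathbb E[\langle a_{t,l},a_{s,l}\rangle\psi_{ts}]=0$,

$$
\mathbb E\|G^*\|^2=\sum_t\mathbb E\big[e_t\|a_{t,l}\|^2\big]-\sum_{t,s}\mathbb E\big[(1-e_te_s)\langle a_{t,l},a_{s,l}\rangle\psi_{ts}\big].
$$

Each term of the first sum is at most $D\,\mathbb Ee_t+\sqrt{2D}$. In the second sum, apply (7) to $S_t\cup S_s$. If both steps touch $k$, use Lemma 6 with $\psi=\psi_{ts}$. If only one does, say $t$, use $\psi=\xi_t$ and $F_2=\xi_s$. The second sum is thus $O(DBn^2\delta)$. ∎

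## 5 Optimality of Row Caches

We now compare Algorithm 1 with arbitrary protocols.

### 5.1 End-to-end Comparison

**Theorem 1 (Belady's limit).** Let $M=CDw$ for an integer $C\ge0$.

**(a)** For every trace and every $n_0\ge0$, every protocol satisfies

$$
\frac Q{Dw}+\sum_k(n_k-\nu_k)\ \ge\ \mathrm{Miss}(C)-O(\eta L).
$$

**(b)** For every trace and every $n_0\ge BD^{3/2}$, a row-cache protocol achieves

$$
\frac Q{Dw}\le\mathrm{Miss}(C)+O(\eta L),\qquad \nu_k\ge\big(1-O(D^{-1/2})\big)n_k\quad\text{for all }k.
$$

**(c)** Suppose the key sets are i.i.d. and every row has positive lookup probability. With the other parameters fixed, the conclusion of (b) also holds for $n_0=0$, almost surely for all large $T$.

*Proof.* (a) Choose $J$ to attain the maximum in Lemma 1, and take $\delta=1/(2BD^2w)$. For each $k\in K(I)$,

$$
\frac1D\,\mathbb E\|\varphi_{I,k}\|^2\le n_{I,k}\Pr(k\in R_I)+O\Big(\frac{n_{I,k}}{\sqrt D}\Big).
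$$

For $n_{I,k}<D$ this follows from Lemma 7. For $n_{I,k}\ge D$ it holds because $k$ is always resident. Lemma 3 and $n_{I,k}\ge1$ now give

$$
\sum_k(n_k-\nu_k)\ge\sum_I\big(|K(I)|-\mathbb E|R_I|\big)-O(L/\sqrt D).
$$

Since $|R_I|\le L_I$ and $1-b/(Dw)=O(\eta)$, Lemmas 4 and 5 give

$$
\sum_I\mathbb E|R_I|\le\frac Q{Dw}+C|J|+O(\eta L).
$$

Combining the last two bounds proves (a).

(b) Apply Lemma 2 with every step retained and an optimal eviction policy.

(c) Start from the zero table and proceed in rounds. A round runs steps 1–3 of Algorithm 1 from the current table, without a cache, until every row has had at least $cBD^{3/2}$ lookups. Here $c$ is a large constant. Each row is then replaced by the average of its vectors $\tilde\theta_{t,k}$.

Let $\epsilon$ be the largest mean squared error of a row. By the inequality in (1) and by (2), a round replaces $\epsilon$ by at most $\epsilon/2+\sigma^2/(B\sqrt D)$. After $O(w)$ rounds, $\epsilon=O(\sigma^2/(B\sqrt D))$. The length and traffic of these rounds are almost surely finite and do not depend on $T$.

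Run one last round on all remaining steps with an optimal cache. By Lemma 1 it has at most $\mathrm{Miss}(C)$ misses, and (2) gives the stated accuracy. ∎

Thus, as $\eta\to0$, the least traffic per lookup of efficient training, measured in rows, is the optimal miss ratio. Only reads contribute to the leading term in Algorithm 1, because writes tolerate coarse rounding.

**Practical eviction policies.** HET supports LRU, which needs no lookahead. The phase argument of [4] now compares LRU with all protocols. Cut each worker's steps greedily into maximal segments with at most $2C+B$ distinct rows. LRU with $2C+B$ rows misses at most $\sum_I|K(I)|$ times. Every segment followed by a cut has more than $2C$ rows, so Lemma 1 bounds this sum by $2\,\mathrm{Miss}(C)$. Up to the error terms, Algorithm 1 with this cache uses at most twice the traffic of any efficient protocol with $CDw$ bits of memory.

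**Skewed popularity.** Let single keys be drawn independently with probabilities $p_k\propto k^{-\alpha}$, where $\alpha>1$ and $1\le C\le m/4$. A segment of $\lceil1/p_{4C}\rceil$ steps has more than $2C$ distinct rows in expectation. On long traces, Lemma 1 therefore gives an expected miss ratio of $\Omega(Cp_{4C})$. Keeping the $C$ hottest rows gives miss ratio $\sum_{k>C}p_k$. The limit is thus $\Theta_\alpha(C^{1-\alpha})$ rows per lookup.

### 5.2 Smaller Traffic Budgets

A protocol with less traffic must give up accuracy. The next theorem shows that skipping samples is a near-optimal way to do so, for all rows at once.

**Theorem 2 (Simulation by a cache).** Let $C\ge1$, $w\ge28\log(2BCDw)$ and $n_0\ge BD^{3/2}+CD$. Consider any protocol with $M=CDw$ in which the trace alone fixes the number of bits exchanged at each step. Let its traffic be $Q$ and its effective sample counts be $\nu_k$. Then Algorithm 1, with caches of $4C$ rows and a suitable retained set, achieves

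$$
Q'\le4Q+O(\eta L)\,Dw,\qquad \nu_k'\ge\nu_k-O(n_k/\sqrt D)\quad\text{for all }k.
$$

*Proof.* Give a step that exchanges $q_t$ bits the weight $q_t/(Dw)+|S_t|/\sqrt D$. Cut each worker's steps greedily into maximal segments of weight at most $C$. A step heavier than $C$ forms its own segment. Two consecutive segments weigh more than $C$ together, so

$$
C|J|\le\frac{2Q}{Dw}+\frac{2L}{\sqrt D}.
$$

Also $n_{I,k}\le C\sqrt D$ in every segment. Take $\delta=1/(2BCDw)$, so that $b\ge\frac34Dw$.

Using shared randomness, draw a set $R'_I$ with the law of $R_I$, independently for each segment. Retain $t\in I$ when $S_t\subseteq R'_I$. Lemmas 3 and 7 give $\bar n_k\ge\nu_k-O(n_k/\sqrt D)$. Independence gives $\operatorname{Var}n_k(U)\le\sum_In_{I,k}^2\le C\sqrt D\,n_k$. Lemma 2 now proves the accuracy claim.

Within $I$, cache the $4C$ rows of $R'_I$ with the most lookups, or all of them if there are fewer. A one-step segment has at most $|R'_I|$ misses. A longer segment has $L_I\le C\sqrt D$, so each uncached row of $R'_I$ has at most $\sqrt D$ lookups. Its misses number at most $|R'_I|+\sqrt D\,(|R'_I|-4C)^+$.

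Such a segment also has $|\Pi|+2M\le3CDw\le4Cb$. By Lemma 5, $\mathbb E(|R'_I|-4C)^+=O(L_I/D)$. Lemmas 4 and 5 therefore bound the expected total number of misses by

$$
\frac{Q+M|J|}b+O\Big(\frac L{\sqrt D}\Big)\le\frac{4Q}{Dw}+O\Big(\frac L{\sqrt D}\Big).
$$

Lemma 2 converts this to the traffic bound. ∎

### 5.3 Sensitivity to the Assumptions

**Noise level.** Theorem 1 is sharp only when $w\gg\log(BD)$. Miss counts still bound the traffic at every noise level, at one bit per coordinate.

**Proposition 1.** For any $\sigma>0$, every protocol with $M\le CD$ satisfies $Q/D+16\sum_k(n_k-\nu_k)\ge\mathrm{Miss}(C)$.

*Proof.* Take $\tau=\sigma$ and an optimal $J$. For $k\in K(I)$, put $x=\mathrm I(a_k;\Gamma\mid\theta,\xi)/D$ and $\epsilon=\mathbb E\|G_{I,k}-\varphi_{I,k}\|^2/D$. Given $(\theta,\xi)$, the vector $G_{I,k}$ has law $\mathcal N(0,\|\xi'\|^2I_D)$. The Gaussian maximum-entropy bound gives

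$$
2x\ge\mathbb E\log\|\xi'\|^2-\log\epsilon\ge-2-\log\epsilon ,
$$

since $\mathbb E\log\xi_t^2>-2$. Hence $x+16\epsilon\ge1$. Now sum over $I$ and $k$. The $a_k$ are independent given $(\theta,\xi)$, so the values $x$ in a segment sum to at most $\mathbb E\iota_I/D$. By Lemma 3, all the values $\epsilon$ sum to at most $\sum_k(n_k-\nu_k)$. Lemmas 1 and 4 finish the proof. ∎

**Lookahead.** Call a protocol *online* if $S_t$ becomes public only at step $t$. One might expect the best online protocol to be an online row cache. This is false.

**Theorem 3 (Coding gain without lookahead).** Let $N=B=1$, $m=j^4$ and $C=10j$ for an integer $j\ge2$, with independent uniform keys. Let $T\ge12j^3$, $n_0\ge D^{3/2}$ and $D\ge cj^3$ for a large constant $c$. Every online row cache has at least $(1-10m^{-3/4})T$ expected misses. Yet an online protocol with $M=CDw$ has the accuracy of Theorem 1(b) and, on average over the keys,

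$$
\frac Q{Dw}\le\big(1-\Omega(m^{-1/2})+O(\eta)\big)T .
$$

*Proof.* A row cache contains the next key with probability at most $C/m$, which gives the first claim.

Write $k_t$ and $a_t$ for the key and feature of step $t$. We first allow Algorithm 1 to postpone a sample. The worker uploads $\hat a_t$ and an unbiased rounding of $y_t$ with mesh $\sigma D^{-1/4}$. It stores an independent unbiased rounding $\tilde a_t$ with mesh $\sigma/D$, using $3w$ bits per coordinate. Later it *resolves* the sample by uploading $\langle\tilde a_t,\bar x_{k_t}\rangle$. The two scalars take $O(w)$ expected bits. Their difference is an unbiased estimate of $r_t$ with added variance $O(\sigma^2/\sqrt D)$, so the final bound in (2) still holds. By Chebyshev's inequality, $\tilde a_t$ overflows with probability $O(1/D)$. In that case the worker handles the sample at once with an extra download and stores zero in its place.

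Divide time into epochs with three parts, of lengths $j$, $j^2$ and $j^2$.

1. Postpone every sample $s$ of the first part.
2. In the second part, download each requested row $\bar x_k$. Store $\langle\tilde a_s,\bar x_k\rangle$ for every $s$ of the first part.
3. In the third part, postpone the first sample $t$ whose key occurred in the second part. Download the rows of all other samples.
4. If there is no such $t$, download the rows $\bar x_{k_s}$. Otherwise download the $j$ sums $\bar x_{k_s}+\bar x_{k_t}$. Each sum resolves $s$, since $\langle\tilde a_s,\bar x_{k_t}\rangle$ is stored. Also store the products $\langle\tilde a_t,\bar x_{k_s}+\bar x_{k_t}\rangle$.
5. Keep $t$ for $j$ more epochs. If some key $k_s$ occurs in one of their second parts, its download resolves $t$ by subtraction. Otherwise download $\bar x_{k_t}$.

Steps outside complete epochs, and samples still waiting at the end, use direct downloads. At any time the worker holds at most $2j+1$ vectors and $O(j^3)$ scalars of $O(w)$ bits. These fit in $10jDw$ bits.

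Every sample costs one download of $(1+O(\eta))Dw$ bits, except those resolved by subtraction in step 5. The keys of a second part are distinct with probability at least $1/2$. Given this, $t$ exists with probability at least $1-(1-j^{-2})^{j^2}\ge1/2$. Independently, the keys $k_s$ are distinct with probability at least $1/2$. Given this, one of them occurs among the $j^3$ later second-part keys with probability at least $1-(1-j^{-3})^{j^3}\ge1/2$. Each epoch that has $j$ successors thus saves at least $1/16$ of a download in expectation. There are $\Omega(T/j^2)$ such epochs. ∎

## 6 Conclusion

In the linear Gaussian embedding model at high precision, the communication complexity of efficient training is the paging cost of the access trace. A row cache with lookahead attains it, and no encoding of memory or messages improves its leading term. Since the trace is arbitrary, $\mathrm{Miss}(C)$ is also the right objective for ordering samples and assigning them to workers by their keys.

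The result has limits. It concerns one pass over samples that are as large as the rows they touch; much shorter samples could simply be sent to an unrestricted server. The error is additive, so the theorem is informative when the miss ratio is large compared with $\eta$. The sharp constant at moderate noise and the exact limit without lookahead remain open.
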